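\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=(\alph*)}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\MM{\mathcal{M}}
\newcommand\DD{\mathcal{D}}
\newcommand\Sys{\mathfrak{S}}
\newcommand\ee{\mathtt{e}}
\newcommand\norm[1]{\Vert#1\Vert}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gph}{\operatorname{gph}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

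\title{On the limits of modeling with implicit variables: unavoidable artificial M-stationary points under MPCC-ACQ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Difficult feasible sets are often written as projections of complementarity systems. The usual reformulations of this kind have M-stationary points which the original problem does not have. We show that, for some feasible sets, no other choice of the implicit variables removes this defect. Our main tool is a theorem of the alternative for the cone of gradients which admit M-stationarity multipliers. It implies that, at a pinch point of a polyhedral set, every continuously differentiable complementarity reformulation satisfying MPCC-ACQ has an artificial M-stationary point for a suitable linear objective function. This covers all affine reformulations, however large or degenerate. Pinch points occur in a linear bilevel problem with three variables, and in portfolio problems where upper bounds exhaust the budget. For bounded nonnegative vectors in $\R^n$ with at most $\kappa\leq n-2$ nonzero entries, we obtain the same conclusion for all affine reformulations whose implicit variables are unique or whose strictly complementary points are dense.
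\end{abstract}

\noindent\textbf{MSC (2020):} 49J53, 90C30, 90C33

\section{Introduction}\label{sec:introduction}

Implicit variables serve to describe the feasible set of an optimization problem and have no influence on its objective function. Our starting point is the problem
\begin{equation}\label{eq:P}\tag{P}
 \min_z\{f(z)\,|\,z\in M\cap S\},
\end{equation}
where $f\colon\R^n\to\R$ is continuously differentiable and $M,S\subset\R^n$ are closed. We think of $M$ as simple and of $S$ as difficult. A \emph{complementarity reformulation} of $S$ is a description
\begin{equation}\label{eq:K}
 K(z):=\{\lambda\in\R^m\,|\,g(z,\lambda)\geq0,\ h(z,\lambda)=0,\ 0\leq G(z,\lambda)\perp H(z,\lambda)\geq0\}
\end{equation}
of a set-valued mapping with $\dom K=S$, where $g,h,G,H$ are vector-valued and continuously differentiable. We call it \emph{affine} if these functions are affine. It leads to
\begin{equation}\label{eq:Q}\tag{Q}
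 \min_{z,\lambda}\{f(z)\,|\,z\in M,\ \lambda\in K(z)\},
\end{equation}
a mathematical program with complementarity constraints (MPCC).

Under suitable assumptions, methods like those in \cite{JKMW,KS} return points of \eqref{eq:Q} which admit Mordukhovich (M-) stationarity multipliers. We call such a point \emph{artificial} if its $z$-part is not M-stationary for \eqref{eq:P}. Mehlitz \cite{Mehlitz}, continuing \cite{BM}, compares \eqref{eq:P} and \eqref{eq:Q} for a given mapping $K$. He advises against the passage to \eqref{eq:Q} because of such points, and supports this advice by computations in portfolio optimization. However, $K$ is chosen by the modeler. It is therefore natural to ask whether artificial stationary points are inherent in the use of implicit variables, or whether the known reformulations are just poorly chosen. We prove that, for some simple sets $S$, they are inherent.

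Our results are the following. The first two require the Abadie constraint qualification for MPCCs (MPCC-ACQ) at the point of interest, which is automatic for affine data.
\begin{itemize}
 \item Let $\MM$ be the cone of all gradients which admit M-stationarity multipliers at a point $(\bar z,\bar\lambda)$. Let $E\subset\R^n$ be a subspace such that no nonzero tangent to $S$ at $\bar z$ is orthogonal to $E$. Then $\MM$ contains either a nonzero element of $E$ or an entire linear complement of $E$, see Theorem~\ref{thm:alternative}.
 \item Consequently, if $S$ is \emph{pinched} at $\bar z$ in the sense of Definition~\ref{def:pinched}, then $(\bar z,\bar\lambda)$ is an artificial M-stationary point for some linear $f$, whichever reformulation is used, see Theorem~\ref{thm:pinched}. In our bilevel and portfolio examples, this happens for an open set of objective gradients, with $M$ being $\R^n$ or a hyperplane.
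 \item The set $\{z\,|\,0\leq z\leq u,\ \norm{z}_0\leq\kappa\}$ from the experiments in \cite{Mehlitz} needs a separate argument. For $\kappa\leq n-2$, we show that each affine reformulation has artificial M-stationary points if $K$ is single-valued or if strict complementarity holds on a dense subset of $\gph K$, see Theorem~\ref{thm:cardinality}. We do not know whether this additional assumption can be dropped.
\end{itemize}
Throughout, M-stationarity for \eqref{eq:Q} means the usual multiplier condition. The coderivative-based notion in \cite{Mehlitz} can be sharper for degenerate systems, and our results make no claim about it.

Earlier negative results mostly concern one reformulation at a time. We refer to \cite{AHO,DD,GY} for the Karush--Kuhn--Tucker reformulation of hierarchical problems and to \cite{BKS} for cardinality constraints. The closest statement about a whole class of reformulations that we know of is due to Levin, Kileel, and Boumal \cite[Theorem~2.4]{LKB}. It says that a parametrization by a smooth manifold creates artificial first-order stationary points wherever the tangent cone of $S$ is not a subspace. This obstruction does not apply to complementarity systems, which can reproduce the limiting normals of many nonsmooth sets, see Remark~\ref{rem:other}. Theorem~\ref{thm:alternative} is related in spirit to the result of Dontchev and Rockafellar \cite{DR} that the Aubin property forces local single-valuedness for variational inequalities over polyhedra. In our setting, the system is neither square nor regular. The idea of combining multipliers from all branches of an MPCC by a convexity or fixed-point argument is taken from Harder \cite{Harder1,Harder2}, who uses it to derive necessary optimality conditions. We add a general position argument, which yields whole subspaces of unwanted gradients.

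We proceed as follows. Section~\ref{sec:notation} fixes the terminology and provides four lemmas. The examples are introduced in Section~\ref{sec:examples}. Section~\ref{sec:analysis} contains the general theory, which is applied in Section~\ref{sec:consequences}. Section~\ref{sec:conclusions} concludes.

\section{Notation and preliminaries}\label{sec:notation}

\subsection{Basic notation}

We write $\ee$ for the all-ones vector, $\ee_j$ for the unit vectors, $\bullet$ for the componentwise product, and $\norm{z}_0$ for the number of nonzero entries of $z$. The polar cone and the annihilator of a set $T$ are $T^\circ$ and $T^\perp$. The Bouligand tangent cone to a closed set $S$ at $\bar z$ is $T_S(\bar z)$. The limiting normal cone $N_S(\bar z)$ consists of all limits of vectors from $T_S(z_k)^\circ$ with $S\ni z_k\to\bar z$, see \cite{RW}.

\subsection{Stationarity concepts}

Fix a reformulation \eqref{eq:K} and $\bar w=(\bar z,\bar\lambda)\in\gph K$. We put
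\[
 D:=\R^2_+\cup\{(a,b)\in\R^2\,|\,ab=0\}.
\]
Let $\MM(\bar w)$ be the set of all $\eta\in\R^n$ for which there are multipliers with
\begin{equation}\label{eq:multipliers}
\begin{gathered}
 (\eta,0)=g'(\bar w)^\top\mu+h'(\bar w)^\top\gamma+G'(\bar w)^\top\alpha+H'(\bar w)^\top\beta,\\
 \mu\geq0,\quad \mu\bullet g(\bar w)=0,\quad \alpha\bullet G(\bar w)=\beta\bullet H(\bar w)=0,\quad
 (\alpha_i,\beta_i)\in D\ \ \forall i.
\end{gathered}
\end{equation}
This set is a finite union of convex polyhedral cones and, hence, closed.

\begin{definition}
Let $\bar z\in M$. As in \cite{Mehlitz}, $\bar z$ is \emph{implicitly M-stationary} if $-\nabla f(\bar z)\in N_M(\bar z)+N_S(\bar z)$. As in \cite{Ye}, $\bar w$ is \emph{M-stationary} for \eqref{eq:Q} if $\nabla f(\bar z)\in\MM(\bar w)-N_M(\bar z)$. We call $\bar w$ an \emph{artificial} M-stationary point if the second condition holds and the first one fails.
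\end{definition}

Thus, $\bar w$ is artificial for no choice of $f$ and $M$ if and only if $\MM(\bar w)\subset-N_S(\bar z)$.

Our proofs deal with linear data. A \emph{system} $\Sys$ consists of a finite-dimensional space $W$ and an indexed family of linear forms on $W$, divided into inequalities $g_1,\ldots,g_q$ and pairs $(G_1,H_1),\ldots,(G_p,H_p)$. The two members of a pair are \emph{partners}. The feasible cone of $\Sys$ is
\[
 F:=\{w\in W\,|\,g(w)\geq0,\ 0\leq G(w)\perp H(w)\geq0\},
\]
and $L\subset F$ is the common kernel of all forms. A multiplier $\omega=(\mu,\alpha,\beta)\in\R^{q+2p}$ has one entry $\omega_\varphi$ for each form $\varphi$. We put
\[
 \ell(\omega):=\sum\nolimits_\varphi\omega_\varphi\varphi\in W^*,\qquad
 \DD:=\{\omega\,|\,\mu\geq0,\ (\alpha_i,\beta_i)\in D\ \forall i\},\qquad
 \MM(\Sys):=\ell(\DD).
\]

The \emph{linearization} of \eqref{eq:K} at $\bar w$ is the following system. Its space is the common kernel of the derivatives of $h$ and of the vanishing members of those pairs which are not biactive. Its forms are the derivatives of the active inequalities and of the biactive pairs. MPCC-ACQ holds at $\bar w$ if the feasible cone of the linearization equals $T_{\gph K}(\bar w)$. This is always true for affine data, see \cite[Theorem~3.2]{FK}.

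\subsection{Preliminary results}

The first lemma removes the nonsmoothness along directions which are invisible in the original variables.

\begin{lemma}\label{lem:localization}
Let MPCC-ACQ hold at $\bar w$, let $\Pi\in\R^{r\times n}$, and put $\pi(z,\lambda):=\Pi z$. Then there is a system $\Sys$ on a subspace $W\subset\R^{n+m}$ with the following properties.
\begin{enumerate}
 \item We have $\pi F\subset\Pi\,T_S(\bar z)$ and $F\cap\ker\pi\subset L$.
 \item If $\eta\in\R^r$ and $\eta^\top\pi\in\MM(\Sys)$, then $\Pi^\top\eta\in\MM(\bar w)$.
 \item If the data are affine, there are points $\hat w$ arbitrarily close to $\bar w$ such that $\pi\hat w=\pi\bar w$ and $\gph K$ coincides with $\hat w+F$ near $\hat w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F_0$ be the feasible cone of the linearization. MPCC-ACQ gives $\pi F_0\subset\Pi\,T_S(\bar z)$. Choose $w_0\in F_0\cap\ker\pi$ at which the number of positive forms is maximal. Delete the inequalities which are positive at $w_0$. For each pair with a positive member, restrict the space to the kernel of its partner and delete the pair. This defines $\Sys$, and $F_0$ coincides with $w_0+F$ near $w_0$.

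For $w\in F$ and small $\varepsilon>0$, we have $w_0+\varepsilon w\in F_0$ and $\pi(w_0+\varepsilon w)=\varepsilon\pi w$. Together with the choice of $w_0$, this gives (a). A representation of $\eta^\top\pi$ on $W$ extends to $\R^{n+m}$ if we add multiples of the derivatives which define $W$. Their partners, if any, receive the multiplier zero, so (b) follows. For (c), take $\hat w:=\bar w+\varepsilon w_0$.
\end{proof}

We parametrize multipliers by the cube $X:=[-1,1]^p$. We say that $x\in X$ \emph{selects} all inequalities, each $G_i$ with $x_i=1$, and each $H_i$ with $x_i=-1$. Let $F_x\subset F$ be the convex cone on which the selected forms are nonnegative and all other forms vanish.

\begin{lemma}\label{lem:fields}
Let $\Sys$ be a system and $W_0\subset W$ a subspace. Put $\Lambda:=\{\omega\,|\,\ell(\omega)=0\text{ on }W_0\}$.
\begin{enumerate}
 \item For each $x\in X$, there is $\omega\in\Lambda$ whose entries are nonnegative for all selected forms and at least $1$ for those selected forms which vanish on $F_x\cap W_0$.
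 \item If $F\cap W_0\subset L$, there is a continuous map $\nu\colon X\to\Lambda$ such that $\nu_\varphi(x)\geq1$ whenever $x$ selects $\varphi$.
 \item If $\xi\in W^*$ is nonnegative on $F$, there is a continuous map $\theta\colon X\to\ell^{-1}(\xi)$ such that $\theta_\varphi(x)\geq0$ whenever $x$ selects $\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let a selected form $\varphi$ vanish on $F_x\cap W_0$. By Farkas' lemma, $-\varphi$ agrees on $W_0$ with a combination of the forms in which the selected ones have nonnegative coefficients. Adding these relations proves (a). For (b), take a multiplier $\omega^\sigma$ from (a) for each vertex $\sigma$ of $X$, and put
\begin{equation}\label{eq:interpolation}
 \nu(x):=\sum_{\sigma\in\{-1,1\}^p}\Bigl(\prod_{i=1}^p\frac{1+\sigma_ix_i}{2}\Bigr)\omega^\sigma.
\end{equation}
This is a convex combination, and each vertex with positive weight selects all forms selected by $x$. For (c), apply Farkas' lemma to $\xi$ on each $F_\sigma$ and interpolate in the same way.
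\end{proof}

\begin{lemma}\label{lem:brouwer}
For each continuous $\psi\colon X\to\R^p$, there is $x\in X$ such that $\psi_i(x)<0$ implies $x_i=1$, and $\psi_i(x)>0$ implies $x_i=-1$.
\end{lemma}
\begin{proof}
By Brouwer's theorem, some $x\in X$ is the projection of $x-\psi(x)$ onto $X$.
\end{proof}

The next lemma puts these fixed points in general position.

\begin{lemma}\label{lem:generic}
Let $\Omega^k\colon X\to\R^{q+2p}$, $k\in\N$, be continuous, and let $\mathfrak A$ be a finite family of affine subspaces of $\R^{q+2p}$. Along a subsequence, there are points $x^k\to\bar x$ in $X$, vectors $\delta^k\to0$, and a partition $\{1,\ldots,p\}=J_1\cup J_2\cup B_+\cup B_-$ such that $\omega^k=(\mu^k,\alpha^k,\beta^k):=\Omega^k(x^k)$ satisfies
\begin{equation}\label{eq:cases}
\begin{aligned}
 &\alpha_i^k=\delta_i^k, &&\beta_i^k\leq0 &&(i\in J_1),\\
 &\alpha_i^k-\beta_i^k=\delta_i^k, &&\beta_i^k>0 &&(i\in J_2),\\
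 &x_i^k=1, &&\max(\beta_i^k,0)>\alpha_i^k-\delta_i^k\quad &&(i\in B_+),\\
 &x_i^k=-1, &&\alpha_i^k>\beta_i^k+\delta_i^k &&(i\in B_-).
\end{aligned}
\end{equation}
Moreover, let some $\omega^k$ belong to $\mathcal A\in\mathfrak A$. Then there is a set $\mathcal C$ of forms, consisting of $G_i$ for each $i\in J_1$ and of one member of each pair $i\in J_2$, such that the coordinates $\omega\mapsto\omega_\varphi$, $\varphi\in\mathcal C$, are linearly independent on $\mathcal A-\mathcal A$.
\end{lemma}
\begin{proof}
For disjoint index sets $J_1,J_2$, consider the linear map
\[
 \omega\mapsto\bigl((\alpha_i)_{i\in J_1},(\alpha_i-\beta_i)_{i\in J_2}\bigr).
\]
Call $\delta\in\R^p$ generic if, for each such map and each $\mathcal A\in\mathfrak A$, the image of $\mathcal A$ is the whole space or does not contain $(\delta_i)_{i\in J_1\cup J_2}$. The nongeneric vectors lie in finitely many hyperplanes, so we can choose generic $\delta^k\to0$. Apply Lemma~\ref{lem:brouwer} to
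\[
 \psi_i:=\alpha_i-\max(\beta_i,0)-\delta_i^k,
\]
evaluated at $\Omega^k(x)$. Passing to a subsequence gives \eqref{eq:cases}.

If $\omega^k\in\mathcal A$, genericity shows that the functionals $\alpha_i$, $i\in J_1$, and $\alpha_i-\beta_i$, $i\in J_2$, are independent on $\mathcal A-\mathcal A$. Since $\alpha_i-\beta_i$ is not in the span of the others, the same holds for $\alpha_i$ or for $\beta_i$. Replacing the differences one after another yields $\mathcal C$.
\end{proof}

\section{Motivating examples}\label{sec:examples}

\subsection{Linear bilevel optimization}

Split $z=(z_1,z_2)\in\R\times\R^{n-1}$, and let $S$ be the graph of the solution mapping
\begin{equation}\label{eq:LP}
 \Psi(z_1):=\argmin_{z_2}\{c^\top z_2\,|\,Bz_2\leq b+z_1b'\}
\end{equation}
of a parametric linear program. Then \eqref{eq:P} is a bilevel problem. As a small instance with $n=3$ and scalar variables, let the follower solve
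\begin{equation}\label{eq:pyramid}
 \min_{z_2,z_3}\{z_3\,|\,-z_3\leq z_1\leq z_3,\ -z_3\leq z_2\leq z_3\}.
\end{equation}
Slater's condition holds for each $z_1$. The set $S=\{z\in\R^3\,|\,|z_2|\leq z_3=|z_1|\}$ consists of two opposite facets of a square pyramid, which meet only at the apex.

\subsection{Cardinality-constrained portfolio optimization}

Given $u\in\R^n$ with positive entries and $\kappa\in\{1,\ldots,n-1\}$, we consider
\[
 S_{\textup{cc}}:=\{z\in\R^n\,|\,0\leq z\leq u,\ \norm{z}_0\leq\kappa\},\qquad
 S_{\textup{pop}}:=\{z\in S_{\textup{cc}}\,|\,\ee^\top z=1\}.
\]
In \cite[Section~6]{Mehlitz}, an augmented Lagrangian method which projects onto $S_{\textup{cc}}$ is compared with the same method applied to the reformulation
\begin{equation}\label{eq:BKS}
 z\leq u,\quad\lambda\leq\ee,\quad\ee^\top\lambda\geq n-\kappa,\quad0\leq z\perp\lambda\geq0
\end{equation}
from \cite{BKS}. The direct approach finds the better portfolio in 88 of 90 runs.

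\section{Analysis of the model problem}\label{sec:analysis}

\subsection{A theorem of the alternative}

The following result bounds $\MM(\bar w)$ from below in terms of $S$ alone.

\begin{theorem}\label{thm:alternative}
Let a complementarity reformulation of $S$ satisfy MPCC-ACQ at $\bar w=(\bar z,\bar\lambda)$. Let $E\subset\R^n$ be a subspace with $T_S(\bar z)\cap E^\perp=\{0\}$. Then $\MM(\bar w)\cap E\neq\{0\}$, or there is a subspace $Z\subset\MM(\bar w)$ with $E\oplus Z=\R^n$.
\end{theorem}
\begin{proof}
Assume $\MM(\bar w)\cap E=\{0\}$. Take $\Sys$ from Lemma~\ref{lem:localization}, with $\Pi$ being the identity, and put $W_0:=\{w\in W\,|\,\pi w\in E^\perp\}$. Then $F\cap W_0=F\cap\ker\pi\subset L$. Let $\Lambda$ and $\nu$ be as in Lemma~\ref{lem:fields}\,(b). We apply Lemma~\ref{lem:generic} with $\Omega^k:=\nu$ and $\mathfrak A:=\{\Lambda\}$, and obtain $\bar x$ and $\mathcal C$.

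Consider $\bar\omega=(\bar\mu,\bar\alpha,\bar\beta):=\nu(\bar x)$. Its selected entries are at least $1$. Passing to the limit in \eqref{eq:cases}, we find $\bar\mu\geq\ee$ and
\begin{equation}\label{eq:limit}
 \bar\alpha_i=0\ \ (i\in J_1),\qquad
 \bar\alpha_i=\bar\beta_i\geq0\ \ (i\in J_2),\qquad
 \bar\alpha_i,\bar\beta_i\geq1\ \ (i\in B_+\cup B_-).
\end{equation}
Hence, $\bar\omega\in\DD$. Since $\ell(\bar\omega)$ vanishes on $W_0$, it equals $\eta^\top\pi$ for some $\eta\in E$. Lemma~\ref{lem:localization}\,(b) gives $\eta\in\MM(\bar w)$, so $\eta=0$ and $\ell(\bar\omega)=0$.

Let $\mathcal C_0:=\{\varphi\in\mathcal C\,|\,\bar\omega_\varphi=0\}$. By \eqref{eq:limit}, each pair either has a member in $\mathcal C_0$ or has two positive entries in $\bar\omega$. Let $V\subset W$ be the common kernel of all forms outside $\mathcal C_0$, and put $Z:=(\pi V)^\perp$.

For $\eta\in Z$, the form $\eta^\top\pi$ vanishes on $V$. Thus, $\eta^\top\pi=\ell(\omega)$ for some $\omega$ which vanishes on $\mathcal C_0$. For large $t>0$, the multiplier $\omega+t\bar\omega$ is positive on all inequalities, and each pair has a zero entry or two positive entries. Hence, it belongs to $\DD$. It still represents $\eta^\top\pi$, and we conclude $Z\subset\MM(\bar w)$. In particular, $Z\cap E=\{0\}$.

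Finally, let $w\in V\cap W_0$. For all $\omega\in\Lambda$, we have
\[
 0=\ell(\omega)(w)=\sum\nolimits_{\varphi\in\mathcal C_0}\omega_\varphi\,\varphi(w).
\]
These coordinates are independent on $\Lambda$, so all forms vanish at $w$. Hence, $w\in F$ and $\pi w\in T_S(\bar z)\cap E^\perp=\{0\}$. This shows $\pi V\cap E^\perp=\{0\}$, which means $Z+E=\R^n$.
\end{proof}

\subsection{Pinched sets}

We now describe sets whose normal cones are too small for both alternatives.

\begin{definition}\label{def:pinched}
The set $S$ is \emph{pinched} at $\bar z$ if it coincides near $\bar z$ with $\bar z+T$, where $T=T_1\cup\dots\cup T_s$ has the following properties.
\begin{enumerate}
 \item The sets $T_j$ are convex polyhedral cones of dimension at least $2$, and any two of them meet only at the origin.
 \item Some linear function is positive on $T\setminus\{0\}$.
 \item Some linear function has no zero in $T\setminus\{0\}$ and takes both signs there.
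\end{enumerate}
If, in addition, some linear function takes both signs on each $T_j$, then $S$ is \emph{strongly pinched} at $\bar z$.
\end{definition}

\begin{theorem}\label{thm:pinched}
Let $S$ be pinched at $\bar z$. Take any complementarity reformulation of $S$ and any $\bar\lambda\in K(\bar z)$ such that MPCC-ACQ holds at $\bar w:=(\bar z,\bar\lambda)$.
\begin{enumerate}
 \item For $M:=\R^n$ and some linear $f$, the point $\bar w$ is an artificial M-stationary point.
 \item If $S$ is strongly pinched at $\bar z$, there are a nonempty open set $O\subset\R^n$ and a set $M$, equal to $\R^n$ or to a hyperplane through $\bar z$, such that $\bar w$ is an artificial M-stationary point whenever $\nabla f(\bar z)\in O$. For such $f$, the point $\bar z$ is not a local minimizer of \eqref{eq:P}.
\end{enumerate}
\end{theorem}
\begin{proof}
Near each of its nonzero points, $T$ coincides with a single cone $T_j$. Hence,
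\begin{equation}\label{eq:normals}
 N_S(\bar z)=T^\circ\cup\bigcup_{j=1}^s\ \bigcup_{d\in T_j\setminus\{0\}}(T_j^\circ\cap d^\perp)\ \subset\ \bigcup_{j=1}^sT_j^\circ,
\end{equation}
and finitely many vectors $d$ suffice in this union. Let $U$ be the set of all $\zeta\in\R^n$ for which $d\mapsto\zeta^\top d$ is as in Definition~\ref{def:pinched}\,(c). This set is nonempty and open, satisfies $U=-U$, and is disjoint from $N_S(\bar z)$ by \eqref{eq:normals}. If $U\cap\MM(\bar w)$ has nonempty interior, both assertions hold with $M:=\R^n$.

Otherwise, since $\MM(\bar w)$ is closed, there is $\zeta\in U$ with $\pm\zeta\notin\MM(\bar w)$. Theorem~\ref{thm:alternative} with $E:=\R\zeta$ yields $y\neq0$ such that $y^\perp\subset\MM(\bar w)$.

For (a), it remains to show $y^\perp\not\subset N_S(\bar z)$. Suppose the contrary. By Definition~\ref{def:pinched}\,(b), at most one of the vectors $\pm y$ lies in $T$, so $T\cap\R y\subset T_j$ for some $j$. For $d\notin\R y$, the set $d^\perp\cap y^\perp$ is nowhere dense in $y^\perp$. By \eqref{eq:normals}, a dense subset of $y^\perp$ therefore lies in $T_j^\circ$. This gives $T_j\subset\R y$ and contradicts $\dim T_j\geq2$.

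For (b), choose $a\in\R^n$ such that $d\mapsto a^\top d$ takes both signs on each $T_j$. This condition is open, so we may assume $a^\top y\neq0$. Put $M:=\bar z+a^\perp$. Then
\[
 \MM(\bar w)-N_M(\bar z)\supset y^\perp+\R a=\R^n,
\]
so $\bar w$ is M-stationary for every $f$. Let $O$ be the nonempty open set of all $\eta$ with $\eta^\top d<0$ for all $d\in T\setminus\{0\}$. Each $T_j$ contains some $d_j\neq0$ with $a^\top d_j=0$. Testing with $d_j$ shows $-\eta\notin\R a+T_j^\circ$ for $\eta\in O$. By \eqref{eq:normals}, $\bar z$ is not implicitly M-stationary, and $d_1$ is a feasible descent direction.
\end{proof}

The role of the pinch point resembles Hartshorne's connectedness theorem \cite{Hartshorne}, by which two planes in $\mathbb C^4$ meeting in one point do not form a set-theoretic complete intersection.

For affine data, the artificial stationary points turn into local minimizers under arbitrarily small perturbations.

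\begin{corollary}\label{cor:perturbation}
In the setting of Theorem~\ref{thm:pinched}\,(b), let the reformulation be affine and let $f$ be linear with gradient in $O$. For each $\varepsilon>0$, adding $\varepsilon$ to suitable components of $G$ and $H$ makes $\bar w$ a local minimizer of \eqref{eq:Q}.
\end{corollary}
\begin{proof}
Take multipliers as in \eqref{eq:multipliers}. For each biactive pair, replace $G_i$ by $G_i+\varepsilon$ if $\beta_i<0$, and $H_i$ by $H_i+\varepsilon$ if $\alpha_i<0$. The shifted functions have multiplier zero, and $\bar w$ remains feasible. At feasible points near $\bar w$, each constraint function with a negative multiplier vanishes. Hence, $f(z)-f(\bar z)$ is a sum of nonnegative terms there.
\end{proof}

\begin{remark}\label{rem:other}
Theorems~\ref{thm:alternative} and~\ref{thm:pinched} remain true if \eqref{eq:K} also contains switching, or-, vanishing, or cardinality constraints $\norm{\cdot}_0\leq\kappa$. Here, MPCC-ACQ and $\MM(\bar w)$ are defined through the tangent and limiting normal cones of the underlying sets. It suffices to replace each of these tangent cones in the linearization by a system which creates no new normals. Convex tangent cones need no replacement.

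For switching, or-, and cardinality constraints, the tangent cone is a union of convex polyhedral cones $P_j=\{v\,|\,A_jv\geq0\}$, $j=1,\ldots,s$, and the limiting normal cone is $\bigcup_jP_j^\circ$. Introduce new variables $0\leq G_j\perp H_j\geq0$ for $j<s$, put $G_s:=0$, and require
\[
 A_jv+(G_j+H_1+\dots+H_{j-1})\,\ee\geq0\qquad(j=1,\ldots,s).
\]
This system projects onto $\bigcup_jP_j$. Let $\mu_j$ be the sum of the multipliers in block $j$. For a form depending only on $v$, we get $\alpha_j=-\mu_j$ and $\beta_j=-\sum_{l>j}\mu_l$. Thus, at most one $\mu_j$ is nonzero, as required. For the vanishing set $\{(a,b)\,|\,b\geq0,\ ab\leq0\}$ at the origin, use $0\leq b\perp H\geq0$ and $H-a\geq0$. The resulting gradients lie in $(\R_-\times\{0\})\cup(\{0\}\times\R)$, which is the negative of the limiting normal cone.
\end{remark}

\section{Consequences for the example problems}\label{sec:consequences}

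\subsection{Linear bilevel optimization}

\begin{proposition}\label{prop:bilevel}
Let $\Psi$ be given by \eqref{eq:LP}. Assume that $\Psi(\bar z_1)=\{\bar z_2\}$, while $\Psi(z_1)$ has at least two elements for all $z_1\neq\bar z_1$ near $\bar z_1$. Then $\gph\Psi$ is strongly pinched at $\bar z$.
\end{proposition}
\begin{proof}
The optimal value is finite, convex, and piecewise affine near $\bar z_1$. Let $s_-\leq s_+$ be its one-sided slopes. For $z_1$ near $\bar z_1$, the graph of $\Psi$ is the union of the convex polyhedra
\[
 P_\pm:=\{z\,|\,Bz_2\leq b+z_1b',\ \pm(z_1-\bar z_1)\geq0,\ c^\top(z_2-\bar z_2)=s_\pm(z_1-\bar z_1)\}.
\]
Their tangent cones $T_\pm$ at $\bar z$ have dimension at least $2$. Since $\Psi(\bar z_1)$ is a singleton, $\pm d_1>0$ holds for all nonzero $d\in T_\pm$. This gives properties (a) and (c) of Definition~\ref{def:pinched}. If $s_-=s_+$, then averaging solutions for $\bar z_1-\varepsilon$ and $\bar z_1+\varepsilon$ would give two solutions for $\bar z_1$. Hence, there is $s\in(s_-,s_+)$, and $d\mapsto c^\top d_2-sd_1$ verifies property (b).

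Take relative interior points $d^\pm$ of $T_\pm$. The hyperplane $\{d\,|\,c^\top d_2=s_+d_1\}$ contains $T_+$ but not $d^-$. Thus, $T_+$ is not contained in the span of $d^+$ and $d^-$, and neither is $T_-$. Consequently, some linear function vanishes at $d^+$ and $d^-$ without vanishing identically on $T_+$ or on $T_-$. It takes both signs on each of these cones.
\end{proof}

The lower level problem \eqref{eq:pyramid} satisfies these assumptions at the origin. Thus, Theorem~\ref{thm:pinched} applies to its Karush--Kuhn--Tucker reformulation, to every other affine reformulation, and to every nonlinear one satisfying MPCC-ACQ. The last condition cannot be omitted.

\begin{example}
The set $S$ associated with \eqref{eq:pyramid} is described by the four linear constraints in \eqref{eq:pyramid} together with $z_1^2-z_3^2\geq0$. The last constraint has zero gradient at the origin, so $\MM(0)=-S^\circ\subset-N_S(0)$. However, MPCC-ACQ fails, and M-stationarity is no longer a necessary optimality condition for all $M$. Indeed, for $M:=\{z\,|\,z_1=0\}$, the origin is the only feasible point, but it is not M-stationary for $f(z):=-z_3$.
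\end{example}

\subsection{Cardinality-constrained portfolio optimization}

\begin{proposition}
Let $3\leq\kappa\leq n-1$. Let $\bar z\in S_{\textup{pop}}$ have exactly $\kappa-1$ nonzero entries, all of them at their upper bounds. Then $S_{\textup{pop}}$ is strongly pinched at $\bar z$.
\end{proposition}
\begin{proof}
Let $I$ be the support of $\bar z$. For $j\notin I$, let $T_j$ be the convex cone generated by the vectors $\ee_j-\ee_i$, $i\in I$. There are at least two such cones. They have dimension $\kappa-1\geq2$ and meet only at the origin, and $S_{\textup{pop}}$ coincides with $\bar z+\bigcup_jT_j$ near $\bar z$. The function $\sum_{j\notin I}d_j$ verifies property (b) of Definition~\ref{def:pinched}, and changing the sign of one summand verifies (c). For distinct $i,i'\in I$, the function $d_i-d_{i'}$ takes both signs on each $T_j$.
\end{proof}

This requires $\kappa-1$ of the upper bounds to sum to one, as for a uniform cap of ten percent and $\kappa=11$. Our last theorem allows arbitrary $u$, at the price of an assumption on the reformulation.

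\begin{theorem}\label{thm:cardinality}
Let $1\leq\kappa\leq n-2$, and let an affine complementarity reformulation of $S_{\textup{cc}}$ satisfy one of the following conditions:
\begin{enumerate}[label=(\roman*)]
 \item the points without biactive pairs are dense in $\gph K$;
 \item $K(z)$ is a singleton for each $z\in S_{\textup{cc}}$.
\end{enumerate}
Let $\bar z\in S_{\textup{cc}}$ satisfy $\bar z<u$ and have support $I$ with $|I|=\kappa-1$. Let $\bar\lambda\in K(\bar z)$ and $M:=\R^n$. Then $\bar w:=(\bar z,\bar\lambda)$ is an artificial M-stationary point whenever $\nabla f(\bar z)$ lies in a certain nonempty, relatively open subset of $\{\eta\in\R^n\,|\,\eta_i=0\ \forall i\in I\}$.
\end{theorem}

Reformulation \eqref{eq:BKS} satisfies (i). Condition (ii) holds, for example, if the entries of $z$ are sorted by successive $\min$ and $\max$ operations, each modeled by one complementarity pair. Neither condition involves any independence of the constraint gradients.

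Case (ii) needs two auxiliary results. Given a system $\Sys$ and $\xi\in W^*$, a \emph{wedge for $\xi$} is a set
\[
 \{\xi'\in W^*\,|\,\xi'(v_1)\geq0,\ \xi'(v_2)\geq0\}
\]
which contains $\xi$ and is contained in $\MM(\Sys)$. We require that each of $v_1,v_2$ spans the common kernel of some of the forms, where the zero vector is allowed. Thus, a system has only finitely many wedges. A \emph{transversal} $\tau$ is a set consisting of one member of each pair, and $V_\tau$ denotes its common kernel.

\begin{lemma}\label{lem:pivot}
Let $\xi\in W^*$ be nonnegative wherever all forms of $\Sys$ are nonnegative. If $\dim V_{\tau_0}\leq1$ for some transversal $\tau_0$, then there is a wedge for $\xi$.
\end{lemma}
\begin{proof}
Each element of $W^*$ which vanishes on some $V_\tau$ belongs to $\MM(\Sys)$. If $\xi$ vanishes on some $V_\tau$ of dimension at most $1$, we are done by taking $v_1=-v_2$. We may therefore assume that no $V_\tau$ is trivial, and that each one-dimensional $V_\tau$ contains a vector $v_\tau$ with $\xi(v_\tau)=-1$.

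Choose numbers $b_\varphi$ which are zero on $\tau_0$ and positive for all other forms. We do so in such a way that $\sum c_\varphi b_\varphi\neq0$ for each minimal linear dependence $\sum c_\varphi\varphi=0$ which is not supported in $\tau_0$. We follow a path in the polyhedron $\{w\,|\,\varphi(w)+b_\varphi\geq0\ \forall\varphi\}$. It starts at $w=0$ with $\tau=\tau_0$ and moves in the direction $v_\tau$, so the constraints from $\tau$ stay tight. Since $\xi(v_\tau)<0$, the path is eventually blocked by a form $\varphi$ with $\varphi(v_\tau)<0$.

If $\varphi$ is an inequality, then $\{w\in V_\tau\,|\,\varphi(w)\geq0\}$ is generated by $-v_\tau$. By Farkas' lemma, $v_1:=v_2:=-v_\tau$ gives a wedge for $\xi$. Otherwise, $\varphi$ has a partner $\varphi'\in\tau$. Let $\tau'$ arise from $\tau$ by replacing $\varphi'$ with $\varphi$. The common kernel $V$ of $\tau\setminus\{\varphi'\}$ has dimension at most $2$ and contains the distinct nontrivial spaces $V_\tau$ and $V_{\tau'}$. Hence, $\varphi$ and $\varphi'$ are coordinates on $V$. The cone $\{w\in V\,|\,\varphi(w),\varphi'(w)\geq0\}$ is generated by $-v_\tau$ and some $v'\in V_{\tau'}$ with $\varphi'(v')>0$. If $\xi(v')\geq0$, Farkas' lemma again gives a wedge for $\xi$. If not, $v_{\tau'}$ is a positive multiple of $v'$, and we continue with $\tau'$.

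It remains to show termination. The removed form $\varphi'$ is never in the span of $\tau\setminus\{\varphi'\}$. Thus, each dependence supported in $\tau_0$ is supported in all later transversals. At a blocking point, $\tau\cup\{\varphi\}$ spans $W^*$. A further tight form would occur in a minimal dependence among tight forms, and this dependence would satisfy $\sum c_\varphi b_\varphi=0$. It would then be supported in $\tau_0$ and, hence, in $\tau$, a contradiction. So each step has positive length and strictly decreases $\xi$. Since the blocking points are vertices of the polyhedron, the process ends.
\end{proof}

\begin{proposition}\label{prop:wedge}
Let $\Sys$ have no inequalities, let $L=\{0\}$, and let $F$ be a finite union of rays. Then there is a wedge for each $\xi\in W^*$ which is positive on $F\setminus\{0\}$.
\end{proposition}
\begin{proof}
Let $w^1,\ldots,w^s$ generate the distinct rays, normalized by $\sum_\varphi\varphi(w^j)=1$. Let $\mathcal P_j$ be the set of forms which are positive at $w^j$, and let $X_j$ be the face of $X$ on which all of them are selected. Since $F$ contains no two-dimensional convex cone, the faces $X_j$ are pairwise disjoint. For the same reason, the forms outside $\mathcal P_j$ have common kernel $\R w^j$. We have $F_x=\R_+w^j$ for $x\in X_j$, and $F_x=\{0\}$ for all other $x$. Put
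\[
 \rho_{G_i}(x):=1-x_i,\qquad\rho_{H_i}(x):=1+x_i,\qquad
 d_j(x):=\sum\nolimits_{\varphi\in\mathcal P_j}\varphi(w^j)\rho_\varphi(x).
\]
The function $d_j$ is nonnegative on $X$ and vanishes exactly on $X_j$.

\emph{Step 1.} We construct continuous maps $\nu\colon X\to\ker\ell$ and $\theta\colon X\to\ell^{-1}(\xi)$ such that, whenever $x$ selects $\varphi$,
\begin{align}
 &\nu_\varphi(x)>0 &&\text{unless $x\in X_j$ and $\varphi\in\mathcal P_j$ for some $j$,}\label{eq:field1}\\
 &\nu_\varphi(x)=d_j(x),\ \ \theta_\varphi(x)=\xi(w^j) &&\text{if $x$ is near $X_j$ and $\varphi\in\mathcal P_j$.}\label{eq:field2}
\end{align}
Near a point outside $\bigcup_jX_j$, we take for $\nu$ the constant multiplier from Lemma~\ref{lem:fields}\,(a) with $W_0:=W$. For $\theta$, we take any element of $\ell^{-1}(\xi)$, which is nonempty because $L=\{0\}$.

At the vertices of $X_j$, the multipliers from Lemma~\ref{lem:fields}\,(a) vanish on $\mathcal P_j$, as one sees by evaluating at $w^j$. Interpolate them on $X_j$ as in \eqref{eq:interpolation}, and compose with the projection onto $X_j$. Next, observe that a vector $(c_\varphi)_{\varphi\in\mathcal P_j}$ extends to an element of $\ell^{-1}(\xi')$ whenever $\sum c_\varphi\varphi(w^j)=\xi'(w^j)$, since the other forms span the annihilator of $w^j$. Hence, the vector $(d_j(x)-\rho_\varphi(x))_{\varphi\in\mathcal P_j}$ has an extension in $\ker\ell$ which depends linearly on it. We add this extension. It vanishes on $X_j$, so \eqref{eq:field1} and the first part of \eqref{eq:field2} hold near $X_j$. The same observation provides a constant $\theta$ as in \eqref{eq:field2}. Finally, we glue the local maps by a partition of unity which uses only the $j$-th construction near $X_j$.

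\emph{Step 2.} For a set $\mathcal B$ of forms, let $\mathcal A_{\mathcal B}$ consist of all $\omega\in\ell^{-1}(\xi)$ which are constant on $\mathcal B$. Apply Lemma~\ref{lem:generic} with $\Omega^k:=\theta+k\nu$ and the family of all nonempty $\mathcal A_{\mathcal B}$. If $\bar x\in X_j$, let $\mathcal B$ consist of those selected members of the pairs $i\in B_+\cup B_-$ which belong to $\mathcal P_j$. If $\bar x$ lies in no $X_j$, put $\mathcal B:=\emptyset$. By \eqref{eq:field2}, we have $\omega^k\in\mathcal A_{\mathcal B}$ for large $k$. Let $\mathcal C$ be the associated set of forms. We claim that
\begin{equation}\label{eq:thin}
 \dim\{w\in W\,|\,\varphi(w)=0\ \ \forall\varphi\notin\mathcal B\cup\mathcal C\}\leq1.
\end{equation}
Indeed, let $w$ in this space also satisfy $\sum_{\varphi\in\mathcal B}\varphi(w)=0$. For all $\omega\in\mathcal A_{\mathcal B}-\mathcal A_{\mathcal B}$, we get $0=\ell(\omega)(w)=\sum_{\varphi\in\mathcal C}\omega_\varphi\varphi(w)$. So the forms in $\mathcal C$ vanish at $w$. If $\mathcal B=\emptyset$, then $w=0$. Otherwise, $w\in\R w^j$, and the additional equation gives $w=0$. This proves \eqref{eq:thin}.

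\emph{Step 3.} Put $\bar\omega:=\nu(\bar x)=\lim\omega^k/k\in\ker\ell$. By \eqref{eq:cases}, we have $\bar\alpha_i=0$ for $i\in J_1$ and $\bar\alpha_i=\bar\beta_i\geq0$ for $i\in J_2$. For $i\in B_+\cup B_-$ and large $k$, the selected entry of $\omega^k$ is bounded below by a positive constant, due to \eqref{eq:field1} and \eqref{eq:field2}. By \eqref{eq:cases}, the entry of its partner is then positive as well. In $\bar\omega$, the entry of the partner is at least the selected entry, and the latter is positive unless the selected form lies in $\mathcal B$.

Let $W'$ be the common kernel of the forms $H_i$, $i\in J_1$, and of all $\varphi$ with $\bar\omega_\varphi>0$. We define a system $\Sys'$ on $W'$. Its pairs are the pairs $i\notin J_1$ with $\bar\alpha_i=\bar\beta_i=0$. Its inequalities are the forms in $\mathcal B$ which have entry zero in $\bar\omega$ while their partner has a positive entry.

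Suppose all forms of $\Sys'$ are nonnegative at $w\in W'$. The signs of the entries of $\omega^k$ give
\[
 \xi(w)=\ell(\omega^k)(w)\geq-\sum\nolimits_i|\delta_i^k|\,|G_i(w)|
\]
for large $k$, so $\xi(w)\geq0$. Each pair of $\Sys'$ has exactly one member outside $\mathcal B\cup\mathcal C$. By \eqref{eq:thin}, these members form a transversal whose common kernel in $W'$ has dimension at most $1$. Lemma~\ref{lem:pivot} yields a wedge for $\xi|_{W'}$ in $\Sys'$, given by vectors $v_1,v_2\in W'$.

Let $\xi'\in W^*$ be nonnegative at $v_1$ and $v_2$. Then $\xi'|_{W'}\in\MM(\Sys')$. Adding multiples of the forms which define $W'$, we find $\xi'=\ell(\omega)$, where $\alpha_i=0$ for $i\in J_1$ and the entries for the forms of $\Sys'$ satisfy the sign conditions of $\Sys'$. For large $t$, we have $\omega+t\bar\omega\in\DD$. Hence, $\xi'\in\MM(\Sys)$, and $v_1,v_2$ give a wedge for $\xi$ in $\Sys$.
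\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cardinality}]
Let $\Pi$ extract the $r:=n-\kappa+1\geq3$ coordinates outside $I$, and let $R\subset\R^r$ be the union of the nonnegative coordinate half-axes. Near $\bar z$, the set $S_{\textup{cc}}$ coincides with $\Pi^{-1}(R)$. Thus, $-N_{S_{\textup{cc}}}(\bar z)$ consists of the vectors $\Pi^\top\eta$ where $\eta\geq0$ or $\eta$ has a zero entry. Let $O\subset\R^r$ be the open set of all other $\eta$, and put
\[
 \MM_0:=\{\eta\in\R^r\,|\,\Pi^\top\eta\in\MM(\bar w)\}.
\]
We have to show that $O\cap\MM_0$ has an interior point. Suppose it has none. As $\MM_0$ is closed, $O\cap\MM_0$ is then nowhere dense. Take $\Sys$ and $\hat w$ from Lemma~\ref{lem:localization}. Since $\pi F\subset R$ and $R$ contains no line, we have $F\cap\ker\pi=L$.

\emph{Case (i).} There is $w\in F$ without biactive pairs. After renaming, we have $G(w)>0$ and $\pi w\in\R_+\ee_1$. Let $V$ be the common kernel of $g$ and $H$. For $v\in V$ and small $\varepsilon>0$, we have $w\pm\varepsilon v\in F$. Hence, $\pi V\subset\R\ee_1$.

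Choose $\zeta\in\R^r$ without zero entries and with $\zeta_2>0>\zeta_3$, and choose $C>|\zeta_1|$. The two vectors $C\ee_1\pm\zeta$ lie in $O$. After a small change of $\zeta$, neither lies in $\MM_0$. Lemma~\ref{lem:fields}\,(b) with $W_0:=\ker(\zeta^\top\pi)$ gives a map $\nu$ with $\ell(\nu(x))=t(x)\,\zeta^\top\pi$ for a continuous function $t$. Lemma~\ref{lem:fields}\,(c) gives a map $\theta$ for the form $\ee_1^\top\pi$. For $k\in\N$, we apply Lemma~\ref{lem:brouwer} to $\psi_i:=\alpha_i-\max(\beta_i-\frac12,0)$, evaluated at
\[
 \nu(x)+\bigl(C|t(x)|+1/k\bigr)\theta(x).
\]
Let $x^k$ be the resulting point and $\omega^k$ the value of this multiplier there. Its selected entries are at least $1$. Checking the three possible signs of $\psi_i$, we find for all $i$ that $\alpha_i^k\geq0$, and that $\alpha_i^k>0$ implies $\beta_i^k\geq\frac12$. Thus, $\omega^k\in\DD$. Moreover, $\ell(\omega^k)=(\eta^k)^\top\pi$ for
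\[
 \eta^k:=t(x^k)\zeta+\bigl(C|t(x^k)|+1/k\bigr)\ee_1,\qquad\text{and}\quad\eta_1^k>0.
\]
Along a subsequence, $A:=\{i\,|\,\alpha_i^k>0\}$ is constant, $x^k\to\bar x$, and $\omega^k\to\bar\omega\in\DD$. The limit of $\eta^k$ lies in $\MM_0$ and equals $|t(\bar x)|(C\ee_1\pm\zeta)$. Therefore, $t(\bar x)=0$ and $\ell(\bar\omega)=0$. Furthermore, $\bar\mu\geq\ee$, $\bar\alpha\geq0$, $\bar\beta_i\geq\frac12$ for $i\in A$, and $\bar\alpha_i=0$ for $i\notin A$.

Fix $k$ in the subsequence, and let $\eta\in\R^r$ satisfy $\eta_1>0$. With $c:=\eta_1/\eta_1^k$, the form $(\eta-c\eta^k)^\top\pi$ vanishes on $V$. So it equals $\ell(\omega)$ for some $\omega$ with $\alpha=0$. For large $s$, the multiplier $\omega+c\omega^k+s\bar\omega$ lies in $\DD$ and represents $\eta^\top\pi$. Hence, $\MM_0$ contains the half-space $\{\eta\,|\,\eta_1>0\}$, a contradiction.

\emph{Case (ii).} The graph of $K$ is a finite union of convex polyhedra, so the single-valued mapping $K$ is piecewise affine and continuous on $S_{\textup{cc}}$. By Lemma~\ref{lem:localization}\,(c), the $z$-part maps $F$ bijectively onto $\Pi^{-1}(R)$, and it maps $L$ onto $\ker\Pi$. Thus, $F/L$ is a finite union of rays. Replace each inequality $g_j$ by the pair $(g_j+y_j,g_j-y_j)$ with a new variable $y_j$. The number of rays stays finite. For a form independent of $y$, the two multipliers of this pair are equal and, hence, nonnegative, so no new gradients arise. We also pass to the quotient by $L$.

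Proposition~\ref{prop:wedge} now applies to $\eta^\top\pi$ for each $\eta>0$. Hence, the positive orthant is covered by finitely many subsets of $\MM_0$ of the form
\[
 \{\eta\in\R^r\,|\,\eta^\top\pi v_1\geq0,\ \eta^\top\pi v_2\geq0\}.
\]
One of them contains an open ball. Since $r\geq3$, this set is invariant under translations along some line. It therefore contains an open ball of vectors with a negative entry, and thus a nonempty open subset of $O$. This is a contradiction.
\end{proof}

\section{Concluding remarks}\label{sec:conclusions}

We have shown that artificial M-stationary points can be forced by the geometry of the feasible set. At a pinch point, they occur in every complementarity reformulation which satisfies MPCC-ACQ, regardless of its size and degeneracy. Additional switching, or-, vanishing, or cardinality constraints do not help. For such sets, no choice of implicit variables within this class gives a multiplier condition as sharp as implicit M-stationarity. This supports the recommendation in \cite{BM,Mehlitz} to treat \eqref{eq:P} directly.

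For $S_{\textup{cc}}$, our result is restricted to affine reformulations which are single-valued or densely strictly complementary. Theorem~\ref{thm:alternative} does not settle the remaining cases, because the relevant normal cone of a union of half-axes does contain hyperplanes. Whether Theorem~\ref{thm:cardinality} holds without (i) and (ii) remains open.

\end{document}
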